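# The Sample Complexity of Disentangling Interactions and Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature importance scores mix what a feature achieves alone with what it achieves through interactions and dependencies. The DIP decomposition of König, Günther and von Luxburg separates these parts at the price of a few extra model fits. In this work, we determine its price in data. For two groups of categorical features with $k\le m$ joint levels and a bounded target, the interaction surplus and the main effect dependencies both have minimax error of order
$$\min\Big\{1,\ \frac{k}{\sqrt n}+\frac{k^2m}{n\log m}\Big\}.$$
A $k\times k$ table thus needs $k^3/\log k$ observations, although it has only $k^2$ cells and its additive model has fewer than $2k$ parameters. The lower bound holds even for noiseless labels from a known function, and a single-pass estimator attains it. We also delimit two refinements. Cross-predictability and covariance cannot be estimated uniformly from any number of observations, and an interaction surplus for three or more groups needs exponentially many.

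## 1 INTRODUCTION

| Quantity | Observations | Section |
|---|---|---|
| Standalone contributions | $O(k/\log k)$ | 5 |
| LOCO scores | $O(k^2/\log k)$ | 5 |
| **Interaction surplus, main effect dependencies** | $\Theta(k^3/\log k)$ | 6 |
| Interaction surplus via the test risk of any additive fit | $\Omega(k^3)$ | 4 |
| Cross-predictability, covariance | no number suffices | 7 |
| Interaction surplus of three groups | $2^{\Theta(k)}$ | 7 |

*Table 1: **Scores vs. their explanation.** Worst-case sample sizes for a small constant error when every group has $k$ levels.*

Global feature importance methods are used to draw conclusions about a data generating process (DGP). König et al. (2024) pointed out that a Leave-One-Covariate-Out (LOCO) score does not say why a feature matters. Their DIP decomposition splits the score into a standalone contribution, an interaction surplus and a term caused by dependencies. They prove that the split is unique, and they estimate it by fitting an additive model and comparing risks on test data.

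An additive model has far fewer parameters than a full one. One may therefore expect that data sufficient for a score are also sufficient for its explanation. We show that this is false, and we find the exact cost.

An example conveys the difficulty. Suppose that we predict a rating from the wine and the judge. Judge $j$ tastes wines $j$ and $j+1$ and rates them $-1$ and $+1$. An additive model fits perfectly: each wine is two points better than the last, and each judge is two points stricter. Now add a rare judge who tastes wines $1$ and $k$ and rates both $0$. The model misses this comparison by $2(k-1)$ points. As a result, about a $1/k^2$ share of the data turns half of the variance into interaction. This share can in turn be spread over many rare judges, each of whom matters only to the extent that they taste *both* wines.

**Contributions**

- We determine the minimax error of the interaction surplus and the main effect dependencies up to universal constants, for all sample sizes and table shapes (Section 6).
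- We attain it with an estimator that never forms a good additive model (Section 5). Evaluating an additive fit on test data loses a logarithmic factor, whichever learner is used (Section 4).
- We show that the finer split into cross-predictability and covariance has no uniform guarantee. For $d\ge3$ groups, we determine the logarithm of the sample complexity up to constants, and up to a factor $1+o(1)$ as $d$ grows (Section 7).

## 2 RELATED WORK

**Functional Decomposition.** Pure interactions go back to the generalized functional ANOVA (Hooker, 2007; Lengerich et al., 2020). Ferrere et al. (2026a) give closed forms for categorical inputs. Minimax rates for recovering components are known when the density is given (Ferrere et al., 2026b) or bounded above and below (Ferrere et al., 2026c). Kuskova et al. (2026) compute how Gaussian dependence absorbs an interaction and observe a noise floor in held-out estimates. We allow arbitrary unknown dependence and estimate the size of the interaction.

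**Estimating Feature Importance.** Williamson et al. (2021) give root-$n$ inference for LOCO-type scores when the regressions converge fast enough. Karakulev and Singh (2026) find minimax rates for Shapley importance under a known input distribution. Neither treats the DIP terms, for which we know of no earlier finite-sample rate.

**Estimating the Best Risk in a Class.** Kong and Valiant (2018) estimate the best linear risk by polynomial approximation. Without conditioning assumptions, they prove a lower bound that is linear in the dimension. Müller et al. (2025) study distribution-free lower confidence bounds for such risks. Our lower bound is nearly cubic in the dimension, for indicator features and bounded labels. That large coefficients make *learning* hard under squared loss is known (Shamir, 2015), and Proposition 4 is in that spirit. Viewing additive fits as electrical networks is also standard (Jiang et al., 2011; Jochmans and Weidner, 2019).

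**Functionals of Large Alphabets.** Logarithmic savings over plug-in estimators were found by Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Our moment matching, including its change of measure and its bound for Poisson mixtures, follows Wu and Yang. The closest result is by Zeng et al. (2024). For the effect of a binary treatment with an $m$-level covariate, they bound the leading error term between $m/(n\log n)$ and $m/n$, using the same rational function that appears below. What is new here is the amplification by $k^2$ and a matching estimator for a functional that is not a sum over cells or columns.

## 3 BACKGROUND

### 3.1 Notation

We write $X_1\in[k]$ and $X_2\in[m]$ for the joint levels of the two groups, where $2\le k\le m$ and $m\ge3$. We call them the **row** and the **column**. For a LOCO score, one group is a single feature and the other contains all remaining features. The target satisfies $|Y|\le1$, the cell probabilities are $p_{ij}$, and $f^*=E(Y\mid X)$. A **groupwise additive model (GGAM)** is a function $g(i,j)=a_i+b_j$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\log$ is the natural logarithm.

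### 3.2 The DIP Decomposition and Its Minimax Error

For $S\subseteq\{1,2\}$, let $R_S=E(Y-E(Y\mid X_S))^2$, and let $v(S)=R_\emptyset-R_S$ be the predictive power. Let $R_{\rm add}$ be the risk of an optimal GGAM $g^*=g_1^*+g_2^*$. König et al. (2024) decompose the cooperative impact $\Psi=v(12)-v(1)-v(2)$ as $\Psi=\mathrm{Int}-\mathrm{Dep}$. In terms of risks, the **interaction surplus** and the **main effect dependencies** are
$$\mathrm{Int}=R_{\rm add}-R_{12},\qquad \mathrm{Dep}=R_{\rm add}-R_1-R_2+R_\emptyset. \tag{1}$$
They further split $\mathrm{Dep}=\mathrm{CP}+\mathrm{CO}$ into cross-predictability and covariance,
$$\mathrm{CP}=\operatorname{Var}E(g_1^*\mid X_2)+\operatorname{Var}E(g_2^*\mid X_1),\qquad \mathrm{CO}=2\operatorname{Cov}(g_1^*,g_2^*).$$

Let $\mathcal P$ be the class of DGPs in which every cell has positive probability. This is the condition under which they prove uniqueness for discrete features. The **minimax error** of a quantity $\Theta$ from $n$ independent observations is
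$$\mathcal E_n(\Theta)=\inf_{\hat\Theta}\ \sup_{P\in\mathcal P}\ E\,|\hat\Theta-\Theta(P)|.$$
The loss is convex, so randomized estimators do not help. Some of our constructions have empty cells. By continuity, their lower bounds carry over to $\mathcal P$ (Lemma 12).

## 4 RARE CELLS CAN HIDE AN INTERACTION

We first turn the wine example into a family of DGPs.

**Definition 1 (Chain DGP).** Fix $1\le\ell<k$ and let $M=m-\ell$. We assign weights and labels to the cells.

- *Chain.* For $j\le\ell$, the cells $(j,j)$ and $(j+1,j)$ have weight $1/(2\ell)$ each, and labels $-1$ and $+1$.
- *Bridges.* For $j\le M$, the cells $(1,\ell+j)$ and $(\ell+1,\ell+j)$ have weights $u_j,u_j'\ge0$ and label $0$.

All other cells have weight and label $0$. With $u=\sum_ju_j$ and $u'=\sum_ju_j'$, the cell probabilities are the weights divided by $\omega=1+u+u'$. The target $Y$ is the label of the cell.

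All chain DGPs with the same $\ell$ share one noiseless regression function. Their decomposition has a closed form (proof in Appendix A.2).

**Proposition 2 (The Chain Amplifies the Bridges).** *Let $\kappa=4\ell^2\sum_j u_ju_j'/(u_j+u_j')$, where $0/0=0$. Then*
$$\mathrm{Int}=\frac1\omega\cdot\frac{\kappa}{1+\kappa},\qquad v(12)=\frac1\omega,\qquad v(2)=0,$$
$$v(1)=\frac1{2\ell\omega}\Big(\frac1{1+2\ell u}+\frac1{1+2\ell u'}\Big).$$

**Example 3 (Equal Scores, Different Explanations).** Take two bridges and $\alpha=1/(2\ell^2)$. In DGP 1, their weights are $(\alpha,0)$ and $(0,\alpha)$. In DGP 2, both have weights $(\alpha/2,\alpha/2)$. The marginals of the features agree, and so does every $v(S)$. Yet $\mathrm{Int}=0$ in DGP 1 and $\mathrm{Int}=\operatorname{Var}(Y)/2$ in DGP 2. For $\ell=100$, they differ on cells of total probability below $10^{-4}$.

**Held-Out Risk Reports Interactions That Are Absent.** König et al. (2024, Algorithm 1) estimate $\mathrm{Int}$ as the test risk of a fitted GGAM minus that of a full model. This is biased even if the full model is exact (proof in Appendix A.2).

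**Proposition 4 (Bias of Held-Out Estimates).** *Let any learner produce a GGAM $\hat g$ from $n$ observations, and let $\widehat{\mathrm{Int}}$ be the test risk of $\hat g$ minus that of $f^*$. There is a chain DGP with $\mathrm{Int}=0$ such that, for every size of the test set,*
$$E\,\widehat{\mathrm{Int}}\gtrsim\min\{1,k^2m/n\}.$$

## 5 ESTIMATING THE BEST ADDITIVE RISK

By (1), it suffices to estimate optimal linear risks. We begin by showing that main effects cannot be much larger than in the chain (proof in Appendix A.1).

**Lemma 5 (Size of the Main Effects).** *Every DGP, with or without empty cells, has an optimal GGAM with $|a_i|\le k$ and $|b_j|\le k$ for all $i,j$.*

**Estimation.** Let $Z\in\mathbb R^N$, $N\ge2$, encode the features, and let $R^*=\min_\theta E(Y-Z^\top\theta)^2$. We average the iterates of stochastic gradient descent with *signed* weights. These weights reduce the bias and inflate the variance. We then multiply the residuals of two independent runs, which removes the variance from the expected value.

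**Definition 6 (Extrapolated Risk).** Put $L=\lceil(\log N)/10\rceil$, $s=\lfloor n/(3L)\rfloor$ and $T=sL$. If $s=0$, return $\hat R=0$. Otherwise, let $U_{L-1}$ be the Chebyshev polynomial of the second kind, and define weights $w_t$ by
$$r(x)=\frac{x+x^2+\dots+x^s}{s}\cdot\frac{U_{L-1}(x^s)}{L}=\sum_{t=1}^Tw_tx^t.$$
On $T$ observations, compute
$$\theta_0=0,\qquad\theta_t=\theta_{t-1}+\tfrac14(Y_t-Z_t^\top\theta_{t-1})Z_t,\qquad\hat\theta=\sum_{t=1}^Tw_t\theta_t.$$
Compute $\hat\theta'$ in the same way on $T$ new observations. On a third set of $T$ observations, return
$$\hat R=\frac1T\sum_{i=1}^T(Y_i-Z_i^\top\hat\theta)(Y_i-Z_i^\top\hat\theta').$$

The ingredients have precedents. Constant-step averaging is analyzed by Bach and Moulines (2013), and Kahalé (2024) estimates its squared bias. Chebyshev weights are classical in semi-iterative methods (Hanke, 1991). The guarantee we need is proved in Appendix A.3.

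**Theorem 7 (Accuracy of the Extrapolated Risk).** *Suppose that $\|Z\|_2^2\le2$ and $|Y|\le1$. Let $H=E(ZZ^\top)$ and $A=I-H/4$. Assume that a minimizer $\theta^*$ and a number $B\ge1$ satisfy*
$$\|\theta^*\|_2^2\le NB^2\quad\text{and}\quad|Z^\top A^t\theta^*|\le2B\ \text{ a.s. for all integers }t\ge0. \tag{2}$$
*Then*
$$E|\hat R-R^*|\lesssim\frac B{\sqrt n}+\frac{NB^2}{n\log N}.$$

**Application to DIP.** For $R_{\rm add}$, let $Z$ concatenate the indicator vectors of the row and the column, so that $N=k+m$. In each row of $H$, the nonnegative off-diagonal entries sum to the diagonal entry. The absolute row sums of $A$ therefore equal one, and $\|A^t\theta^*\|_\infty\le\|\theta^*\|_\infty$. By Lemma 5, condition (2) holds with $B=k$.

For $R_S$, let $Z$ be the indicator vector of $X_S$, padded with a zero if $S=\emptyset$. Then $A$ is diagonal and (2) holds with $B=1$. We obtain
$$E|\hat R_{\rm add}-R_{\rm add}|\lesssim\frac k{\sqrt n}+\frac{k^2m}{n\log m},\qquad E|\hat R_S-R_S|\lesssim\frac1{\sqrt n}+\frac{km}{n\log m}. \tag{3}$$
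For $S\ne\{1,2\}$, the factor $km$ can be replaced by $m$.

## 6 THE MINIMAX RATE OF DISENTANGLING

We can now state the main result. Its proof is in Appendix A.4.

**Theorem 8 (Minimax Rate of the DIP Decomposition).** *For all $2\le k\le m$ with $m\ge3$, all $n\ge1$, and $\Theta\in\{\mathrm{Int},\mathrm{Dep}\}$,*
$$\mathcal E_n(\Theta)\asymp\min\Big\{1,\ \frac k{\sqrt n}+\frac{k^2m}{n\log m}\Big\}.$$
*The lower bound remains valid if $Y=f(X)$ for a fixed function $f$ that is known to the estimator.*

**Interpretation.** For $\varepsilon$ below a universal constant, the number of observations needed for error $\varepsilon$ is of order
$$\frac{k^2}{\varepsilon^2}+\frac{k^2m}{\varepsilon\log m}.$$
By (3), this exceeds the number needed for the LOCO score by at least a factor of order $k$. When $k\gg\log m$, it even exceeds the $O(km)$ observations that suffice to learn the feature distribution to constant accuracy in total variation.

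Since $f$ may be known, the bound also applies when we measure the pure interaction of a given model on unlabeled data. The difficulty lies entirely in the dependence between the features.

The rate is a worst case. The estimator does not use $B$, so it improves automatically when main effects are small. If they are bounded by $B\ge1$, its error for $\mathrm{Dep}$ is $O(B/\sqrt n+B^2m/(n\log m))$.

**Rare Levels Are Not the Cause.** The lower bound for $\mathrm{Int}$ persists on $K\times K$ tables, $K=2k$, in which every level has probability at least $1/(2K)$. Start from a DGP on a $k\times k$ table and halve its probabilities. Pair each old row with a new column and each old column with a new row. Give each of these $K$ cells probability $1/(2K)$ and label $0$. A GGAM can fit the new cells at no cost, so $\mathrm{Int}$ is halved. Observations from the new DGP can be simulated from the old one, so the lower bound transfers.

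## 7 LIMITS OF FINER DECOMPOSITIONS

**Cross-Predictability and Covariance.** The sum of these two terms is a combination of risks. Each term separately depends on how $g^*$ is divided between the groups, and arbitrarily rare cells can decide that division (proof in Appendix A.5).

**Proposition 9 (No Sample Size Suffices).** *For every $n$ and $\Theta\in\{\mathrm{CP},\mathrm{CO}\}$,*
$$\frac{k^2-1}{12}\le\mathcal E_n(\Theta)\le2k^2.$$

**More Than Two Groups.** Now let there be $d\ge3$ groups with $k\ge2$ levels each. The natural interaction surplus is
$$\mathrm{Int}_d=\min_{g_1,\dots,g_d}E\Big(f^*(X)-\sum_{j=1}^dg_j(X_j)\Big)^2.$$
Let $n^*$ be the smallest $n$ with $\mathcal E_n(\mathrm{Int}_d)<1/16$, again over DGPs with positive cells and $|Y|\le1$. The additive model has $N=d(k-1)+1$ parameters.

**Theorem 10 (Three Groups Are Exponentially Harder).** *We have $\log n^*\asymp N\log d$. Moreover, uniformly in $k$,*
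$$n^*=d^{(1+o(1))N}\qquad\text{as }d\to\infty.$$
*For $d=3$, we have $4^{k-1}/2<n^*\lesssim k^4\,27^k$. The lower bounds hold for noiseless labels from a known function.*

The proof is in Appendix A.6. With two groups, main effects can grow only linearly along a chain. With three, they can double at every step. In particular, $d$ binary features require $d^{(1+o(1))d}$ observations, although their table has $2^d$ cells.

## 8 CONCLUSION

We determined how much data the DIP decomposition requires for categorical features. Explaining a score can be polynomially harder than estimating it. Held-out estimates can be improved by a logarithmic factor, and the resulting rate is optimal. The restriction to two groups, which may look like a convenience, is what keeps the sample complexity polynomial.

Our results are theoretical, and we have not optimized constants. They leave open the rates for continuous features under smoothness assumptions, and the exact exponential base for three groups.

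## References

- Alon, N. and Vũ, V. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A* 79.
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M. and Muré, J. (2026a). Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673.
- Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026b). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
- Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026c). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
- Hanke, M. (1991). Accelerated Landweber iterations for the solution of ill-posed equations. *Numer. Math.* 60.
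- Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16.
- Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.
- Kahalé, N. (2024). Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623.
- Karakulev, A. and Singh, P. (2026). When does learning to predict imply learning to explain? arXiv:2612.43029.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- König, G., Günther, E. and von Luxburg, U. (2024). Disentangling interactions and dependencies in feature attribution. arXiv:2410.23772.
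- Kuskova, V., Zaytsev, D. and Coppedge, M. (2026). When is interaction order identifiable? arXiv:2612.32822.
- Lengerich, B., Tan, S., Chang, C.-H., Hooker, G. and Caruana, R. (2020). Purifying interaction effects with the functional ANOVA. *AISTATS*.
- Müller, M., Luo, Y. and Barber, R. F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
- Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *JMLR* 16.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen. *STOC*.
- Williamson, B., Gilbert, P., Carone, M. and Simon, N. (2021). Nonparametric variable importance assessment using machine learning techniques. *Biometrics* 77.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

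## A THEORY

We repeatedly use Le Cam's two-point inequality. If $|\Theta(P_0)-\Theta(P_1)|\ge\Delta$, then every estimator satisfies
$$\max_{h\in\{0,1\}}E_{P_h}|\hat\Theta-\Theta(P_h)|\ge\frac\Delta2\big(1-\mathrm{TV}(P_0^n,P_1^n)\big). \tag{4}$$

### A.1 Necessary Lemmata

**Lemma 11 (Eliminating the Column Effects).** *For weights $q_{ij}\ge0$ with column sums $q_{\cdot j}$,*
$$\min_b\sum_{i,j}q_{ij}(f_{ij}-a_i-b_j)^2=\sum_{j:\,q_{\cdot j}>0}\ \sum_{i<i'}\frac{q_{ij}q_{i'j}}{q_{\cdot j}}\big(f_{ij}-f_{i'j}-(a_i-a_{i'})\big)^2.$$

*Proof.* The optimal $b_j$ is the weighted mean of $f_{ij}-a_i$ over $i$. Write the resulting weighted variance as a sum over pairs. ∎

*Proof of Lemma 5.* Apply Lemma 11 with $q=p$ and $f=f^*$, and take a minimizer $a$. Sort its values. If two consecutive values differ by more than $2$, lower all values above this gap until it equals $2$. Differences across the gap decrease but remain at least $2$. Since $|f_{ij}-f_{i'j}|\le2$, no term increases.

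After treating every gap, $a$ has range at most $2(k-1)$, and a shift gives $|a_i|\le k-1$. Each $b_j$ is an average of the numbers $f_{ij}-a_i$, or can be set to zero if its column is empty. Hence $|b_j|\le k$. ∎

**Lemma 12 (Empty Cells Are Harmless).** *Fix $f$ with $|f|\le1$ and let $Y=f(X)$. For $\Theta\in\{\mathrm{Int},\mathrm{Dep}\}$ and any estimator, both $\Theta$ and $E|\hat\Theta-\Theta|$ are continuous in $p$ on the closed simplex. Hence the supremum of the error over positive $p$ equals its supremum over all $p$.*

*Proof.* By Lemma 5, each risk in (1) is the minimum of a jointly continuous function over a fixed compact set of coefficients. It is therefore continuous. The sample takes finitely many values, each with a probability that is polynomial in $p$. ∎

**Lemma 13 (Priors With Matching Moments).** *Let $L\ge1$ be an integer and $\Lambda=33L^2$. There are random variables $\xi^{(0)},\xi^{(1)}$ in $[0,\Lambda]$ with mean $1$ and equal moments up to order $L$, such that*
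$$E\frac{\xi^{(1)}}{1+\xi^{(1)}}-E\frac{\xi^{(0)}}{1+\xi^{(0)}}\ge\frac18.$$

*Proof.* Let $\psi(y)=1/(1+y)$ on $[1,\Lambda]$, an interval of length at least $32L^2$. By Markov's inequality for polynomials, every $q$ of degree at most $L$ satisfies $\|q'\|_\infty\le\|q\|_\infty/16$ on this interval.

Suppose that $\|q-\psi\|_\infty\le1/16$. Then $\|q\|_\infty<1$, so $q(1)-q(3)<1/8$. But $\psi(1)-\psi(3)=1/4$ forces $q(1)-q(3)\ge1/8$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\nu$ of total variation norm $1$ that annihilates these polynomials and has $\int\psi\,d\nu\ge1/16$. As it annihilates constants, $\nu_1=2\nu^+$ and $\nu_0=2\nu^-$ are probability measures. Give $\xi^{(h)}$ the law $y^{-1}\nu_h(dy)$ on $[1,\Lambda]$, with the remaining mass at $0$. Then $E(\xi^{(h)})^j=\int y^{j-1}d\nu_h$ for $j\ge1$, and $E[\xi^{(h)}/(1+\xi^{(h)})]=\int\psi\,d\nu_h$. All claims follow. ∎

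**Lemma 14 (Poisson Mixtures).** *Let $\lambda_0,\lambda_1$ be random variables in $[0,L/(4e)]$ with equal moments up to order $L$. Then the mixtures $\mathrm{Poi}(\lambda_0)$ and $\mathrm{Poi}(\lambda_1)$ have total variation distance at most $2^{-L-1}$.*

*Proof.* Expand $e^{-\lambda}\lambda^x/x!=\sum_{y\ge0}(-1)^y\lambda^{x+y}/(x!\,y!)$ and collect the terms with $x+y=j$. Using $j!\ge(j/e)^j$, the distance is at most
$$\frac12\sum_{j>L}\frac{2^j}{j!}\,|E\lambda_0^j-E\lambda_1^j|\le\frac12\sum_{j>L}\Big(\frac{L}{2j}\Big)^j\le2^{-L-1}.\qquad∎$$

### A.2 Proofs of Propositions 2 and 4

*Proof of Proposition 2.* The labels are noiseless, so $\mathrm{Int}=R_{\rm add}$. By Lemma 11,
$$\omega R_{\rm add}=\min_a\Big[\frac1{4\ell}\sum_{j=1}^\ell(a_{j+1}-a_j-2)^2+\frac\kappa{4\ell^2}(a_{\ell+1}-a_1)^2\Big].$$
Given $a_{\ell+1}-a_1=2\ell x$, the first sum is smallest when all increments equal $2x$. Hence
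$$\omega R_{\rm add}=\min_x\,[(x-1)^2+\kappa x^2]=\frac\kappa{1+\kappa}. \tag{5}$$
Next, $EY=0$ and $EY^2=1/\omega$. The label has mean zero in every column, and in every row except rows $1$ and $\ell+1$. Row $1$ has probability $(1+2\ell u)/(2\ell\omega)$ and mean label $-1/(1+2\ell u)$. Row $\ell+1$ is symmetric. This gives the values of $v$. ∎

From now on, chain DGPs have $\ell=\lfloor k/2\rfloor$. Then $\ell\ge k/3$ and $M\ge\max\{2,m/2\}$.

*Proof of Proposition 4.* Put $\alpha=\min\{1/(2n),\,1/(\ell^2M)\}$. For each bridge, an independent fair coin sets $(u_j,u_j')$ to $(\alpha,0)$ or $(0,\alpha)$. For all outcomes, $\kappa=0$, $\mathrm{Int}=0$ and $\omega=1+M\alpha\le2$.

Let $M'$ count the bridge columns that are absent from the training data. Each is absent with probability at least $1-n\alpha\ge1/2$, so $EM'\ge M/2$. Given the training data, the coins of these columns are still independent and fair, since the likelihood does not involve them.

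Average the risk of $\hat g$ over these coins, and discard the nonnegative loss on the other bridges. What remains is $1/\omega$ times the weighted loss on the chain and on $M'$ bridges with weights $(\alpha/2,\alpha/2)$. By (5), this is at least $\kappa'/(\omega(1+\kappa'))\ge\kappa'/4$, where $\kappa'=\ell^2M'\alpha\le1$.

The expected risk is therefore at least $\ell^2M\alpha/8\gtrsim\min\{1,k^2m/n\}$ on average over the coins, and hence for some outcome. The test risk is unbiased for this risk, and $f^*$ has risk zero. ∎

### A.3 Proof of Theorem 7

If $s=0$, then $n<3L\lesssim N/\log N$, and the claim follows from $0\le R^*\le1$. Otherwise $T\ge n/6$. Throughout, we use $0\preceq H\preceq2I$ and $H\theta^*=E(YZ)$.

**Step 1: The iterates.** Let $\zeta_t$ be $(Y_t-Z_t^\top\theta_{t-1})Z_t$ minus its conditional mean given the past. The $\zeta_t$ are martingale differences, and
$$\theta_t-\theta^*=A(\theta_{t-1}-\theta^*)+\zeta_t/4.$$
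Thus $\bar\theta_t:=E\theta_t=\theta^*-A^t\theta^*$, and (2) gives $|Y-Z^\top\bar\theta_t|\le1+4B\le5B$.

We show by induction that $C_t:=\operatorname{Cov}(\theta_t)\preceq\frac{25}2B^2I$. This holds for $C_0=0$. If it holds at time $t-1$, then independence of $(Z_t,Y_t)$ and $\theta_{t-1}$ gives
$$E\zeta_t\zeta_t^\top\preceq E\Big[\big((Y-Z^\top\bar\theta_{t-1})^2+Z^\top C_{t-1}Z\big)ZZ^\top\Big]\preceq50B^2H. \tag{6}$$
Since $A^2\preceq A=I-H/4$, it follows that
$$C_t=AC_{t-1}A+\tfrac1{16}E\zeta_t\zeta_t^\top\preceq\tfrac{25}2B^2(I-H/4)+\tfrac{50}{16}B^2H=\tfrac{25}2B^2I.$$
So (6) holds for every $t$.

**Step 2: The weights.** From $U_{L-1}(\cos\varphi)=\sin(L\varphi)/\sin\varphi$, we get $r(1)=1$ and $(1-y)U_{L-1}(y)^2\le1$ on $[0,1]$. For $x\in[0,1]$, the first factor of $r(x)$ is at most $1$, and its product with $1-x$ is at most $(1-x^s)/s$. Therefore
$$(1-x)\,r(x)^2\le\frac1{sL^2}=\frac1{TL}\qquad\text{on }[0,1]. \tag{7}$$
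By the recurrence $U_{j+1}=2yU_j-U_{j-1}$, the coefficients of $U_{L-1}$ are at most $W:=3^L$ in absolute value. Each $w_t$ is such a coefficient divided by $T$, so $|w_t|\le W/T$.

**Step 3: Mean and covariance of $\hat\theta$.** Put $\delta=E\hat\theta-\theta^*=-r(A)\theta^*$. By (2), (7) and $H=4(I-A)$,
$$\beta:=\delta^\top H\delta\le\frac{4NB^2}{TL},\qquad|Z^\top\delta|\le2BW.$$
Moreover, $\hat\theta-E\hat\theta=\frac14\sum_{j=1}^TQ_j\zeta_j$ with $Q_j=\sum_{t=j}^Tw_tA^{t-j}$. By (6),
$$\Sigma:=\operatorname{Cov}(\hat\theta)\preceq\tfrac{50}{16}B^2\sum_{j=1}^TQ_jHQ_j.$$
The right-hand side is a polynomial in $H$ that vanishes on $\ker H$. On an eigenvector of $H$ with eigenvalue $\lambda>0$, each $Q_j$ acts as a scalar of absolute value at most $(W/T)\min\{T,4/\lambda\}$. Bounding the squared minimum by $4T/\lambda$ and by $16/\lambda^2$, respectively, gives
$$\Sigma\preceq\tfrac{25}2B^2W^2I,\qquad H^{1/2}\Sigma H^{1/2}\preceq\sigma I,\qquad\sigma:=\frac{50B^2W^2}T.$$

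**Step 4: The error of $\hat R$.** The residual $e=Y-Z^\top\theta^*$ satisfies $E(eZ)=0$. Hence
$$E(\hat R\mid\hat\theta,\hat\theta')-R^*=(\hat\theta-\theta^*)^\top H(\hat\theta'-\theta^*).$$
As the two runs are independent, this has second moment
$$\beta^2+2\delta^\top H\Sigma H\delta+\operatorname{tr}(H\Sigma H\Sigma)\le\beta^2+2\beta\sigma+N\sigma^2.$$
Put $V=2(Z^\top\delta)^2+Z^\top\Sigma Z$. Step 3 gives $V\le33B^2W^2\le\sigma T$ and $EV\le2\beta+N\sigma$. Also $|e|\le3B$ and $Ee^2\le1$, so $Ee^4\le9B^2$. Using independence of the runs again,
$$E\operatorname{Var}(\hat R\mid\hat\theta,\hat\theta')\le\frac1TE\big((e-Z^\top\delta)^2+Z^\top\Sigma Z\big)^2\le\frac{8Ee^4+2EV^2}T\le\frac{72B^2}T+4\beta\sigma+2N\sigma^2.$$
Adding the two bounds and using $6\beta\sigma\le3\beta^2+3\sigma^2$,
$$E(\hat R-R^*)^2\le\frac{72B^2}T+4\beta^2+6N\sigma^2.$$
Finally, $W^2=9^L\le9N^{1/4}$, so $\sqrt N\sigma\lesssim B^2N^{3/4}/T$. Both this term and $\beta$ are $O(NB^2/(n\log N))$. ∎

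### A.4 Proof of Theorem 8

The upper bound follows from (1) and (3), or from the estimate $0$ when the rate exceeds one.

For the lower bound, Lemma 12 allows us to use chain DGPs. Since $\mathrm{Dep}=\mathrm{Int}-\Psi$, Proposition 2 shows that either target has the form $\Theta=F(\kappa,u,u')$ with
$$\partial_\kappa F=\frac1{\omega(1+\kappa)^2},\qquad|\partial_uF|\le2. \tag{8}$$
To see the second bound, note that $|\partial_u\mathrm{Int}|\le1$. Furthermore, $\omega\Psi$ and $\partial_u(\omega\Psi)$ both lie in $[0,1]$, so $|\partial_u\Psi|\le1$. In particular, $\partial_\kappa F\ge1/8$ whenever $\omega\le2$ and $\kappa\le1$.

**The term $k/\sqrt n$.** Use two bridges, with weights $(1+t,1-t)/(4\ell^2)$ and $(1-t,1+t)/(4\ell^2)$. Then $\kappa=1-t^2$, while $u$, $u'$ and $\omega\le2$ do not depend on $t$.

Compare $t=1/2$ with $t=1/2-\epsilon$, where $\epsilon=\frac12\min\{1,\ell/\sqrt n\}$. The values of $\kappa$ differ by at least $\epsilon/2$, so those of $\Theta$ differ by at least $\epsilon/16$. The $\chi^2$-divergence of the second DGP from the first is at most
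$$\frac{2\epsilon^2}{4\ell^2}\Big(\frac23+2\Big)\le\frac1{3n}.$$
By Pinsker's inequality, the two samples have total variation distance below $1/2$. Now (4) gives
$$\mathcal E_n(\Theta)\ge\epsilon/64\gtrsim\min\{1,k/\sqrt n\}. \tag{9}$$

**The term $k^2m/(n\log m)$.** Let $M_0$ be a large universal constant. If $M<M_0$, then $m<2M_0$, and the claim follows from (9) because $\min\{1,k^2/n\}\le\min\{1,k/\sqrt n\}$. So assume that $M\ge M_0$, and put
$$L=\lceil\log_2(5M)\rceil,\qquad\tau=\min\Big\{\frac1{4\ell^2},\ \frac M{8000\,nL}\Big\},\qquad\Delta=\frac{\ell^2\tau}{16}.$$
Under prior $h\in\{0,1\}$, draw independent copies $\xi_1,\dots,\xi_M$ of the variable $\xi^{(h)}$ from Lemma 13. Set $u_j=\tau\xi_j/M$ and $u_j'=\tau/M$. Then
$$\kappa=\frac{4\ell^2\tau}M\sum_j\frac{\xi_j}{1+\xi_j}\le1,\qquad u=\frac\tau M\sum_j\xi_j,\qquad u'=\tau.$$

*The targets are separated.* Let $\kappa_h$ be the prior mean of $\kappa$, and let $\Theta_h=F(\kappa_h,\tau,\tau)$. Lemma 13 gives $\kappa_1-\kappa_0\ge\ell^2\tau/2$, so $\Theta_1-\Theta_0\ge\Delta$ by (8). Since $E\xi_j=1$ and $E\xi_j^2\le\Lambda$, equation (8) also gives
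$$E|\Theta-\Theta_h|\le\frac{2\ell^2\tau}{\sqrt M}+2\tau\sqrt{\frac\Lambda M}\le64\Delta\sqrt{\frac\Lambda M}.$$
As $\Lambda=O(\log^2M)$, we can choose $M_0$ so that $|\Theta-\Theta_h|>\Delta/4$ has prior probability at most $1/10$.

*The data are not.* Consider the experiment in which each cell receives an independent Poisson count, with mean $20n$ times its weight. Under either prior, the counts are independent across cells. Only the laws of the $M$ cells $(1,\ell+j)$ depend on $h$. Their Poisson means satisfy
$$20n\,u_j\le\frac{20\cdot33L^2}{8000L}<\frac L{4e}.$$
By Lemma 14, the two laws of the counts are within total variation distance $M2^{-L-1}\le1/10$. The two error probabilities of any test for $h$ thus sum to at least $9/10$.

*Reduction to a test.* Given the weights, list the counted observations in random order. This yields independent draws from the chain DGP, whose number is Poisson with mean at least $20n$. By Chebyshev's inequality, there are fewer than $n$ with probability at most $1/10$.

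Apply an estimator $\hat\Theta$ to the first $n$ draws, and choose the $h$ for which $\Theta_h$ is nearest. If there are too few draws, guess. Each error probability of this test is at most
$$\frac1{10}+\frac1{10}+\sup_PP\big(|\hat\Theta-\Theta(P)|\ge\Delta/4\big),$$
where $P$ ranges over chain DGPs. The supremum must therefore be at least $1/4$, and
$$\mathcal E_n(\Theta)\ge\frac\Delta{16}\gtrsim\min\Big\{1,\frac{k^2m}{n\log m}\Big\}.$$
Together with (9), this proves the theorem. All DGPs used have the same function $f$. ∎

### A.5 Proof of Proposition 9

The main effects are unique up to constants. By Lemma 5, their variances are at most $k^2$, so the estimate $0$ gives the upper bound.

For the lower bound, let $Y=\mathbf 1\{X_1=X_2+1\}$. Let $Q$, $Q_0$ and $Q_1$ be uniform on $\{(i,i):i\le k\}$, $\{(i,i+1):i<k\}$ and $\{(i+1,i):i<k\}$, respectively. For $h\in\{0,1\}$, put
$$P_h=(1-\epsilon-\epsilon^2)Q+\epsilon Q_h+\epsilon^2\,\mathrm{Unif}([k]\times[m]).$$
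We let $\epsilon\to0$ with $k,m,n$ fixed.

The GGAM $(i,j)\mapsto h\cdot(i-j)$ is exact on the supports of $Q$ and $Q_h$, so $R_{\rm add}=O(\epsilon^2)$. These cells have probability at least of order $\epsilon$, so the residuals of $g^*$ on them tend to zero. They connect all rows and the first $k$ columns. After normalizing $a_1=h$, we thus have $a_i\to hi$ and $b_j\to-hj$ for $i,j\le k$. The other columns have vanishing probability and, by Lemma 5, bounded effects. Hence
$$\mathrm{CO}(P_h)\to-2h\operatorname{Var}(\mathrm{Unif}[k])=-h\,\frac{k^2-1}6.$$
By Lemma 12, $\mathrm{Dep}(P_0)$ and $\mathrm{Dep}(P_1)$ have the same limit. So the limits of $\mathrm{CP}=\mathrm{Dep}-\mathrm{CO}$ also differ by $(k^2-1)/6$. Since $\mathrm{TV}(P_0^n,P_1^n)\le n\epsilon\to0$, inequality (4) proves the claim. ∎

### A.6 Proof of Theorem 10

Let the first group have levels $1,\dots,k$ and the others levels $0,\dots,k-1$. An additive function is uniquely described by effects $t_1,\dots,t_k$ for the first group and vectors $\theta^{(1)},\dots,\theta^{(k-1)}\in\mathbb R^{d-1}$. Here $\theta^{(i)}$ lists the effects of level $i$ in the other groups, and level $0$ has effect zero. The corresponding design vectors lie in $\{0,1\}^N$ and have at most $d$ ones.

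**Upper bound.** If all cells are positive, the design has full rank. By Cramer's rule and the Cauchy–Binet formula, the optimal coefficient vector is a convex combination of the vectors that interpolate $f^*$ on sets of $N$ cells with invertible design matrix (see Ben-Tal and Teboulle, 1990). Such a matrix has a nonzero integer determinant. By Hadamard's inequality, its cofactors are at most $d^{(N-1)/2}$ in absolute value. Hence all optimal coefficients are bounded by $Nd^{(N-1)/2}$.

Taking limits gives an equally bounded minimizer when cells are empty. The proof of Lemma 12 therefore applies to $\mathrm{Int}_d$ as well.

Divide the design vectors by $\sqrt d$. Then $\|Z\|_2\le1$ and $\|\theta^*\|_2^2\le N^3d^N$, so (2) holds with $B^2=N^3d^N$. The full model has $k^d\le d^N$ cells and $B=1$. Applying Theorem 7 to both risks gives
$$n^*\lesssim N^4d^N. \tag{10}$$

**A chain with geometric growth.** Let $\chi(r)$ be the largest absolute value of an entry in the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$. Alon and Vũ (1997) proved that $\chi(r)=r^{(1/2+o(1))r}$. Put $\rho=\max\{d-1,\chi(d-2)\}$.

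There are an invertible $G\in\{0,1\}^{(d-1)\times(d-1)}$ and a vector $z\in\{0,1\}^{d-1}$ with $|z^\top G^{-1}\mathbf 1|=\rho$. For the value $d-1$, take $G=I$ and $z=\mathbf 1$. For the value $\chi(d-2)$, let the entry $(a,b)$ of $G_0^{-1}$ be extremal, and take
$$G=\begin{pmatrix}G_0&\mathbf 1-e_b\\0&1\end{pmatrix},\qquad z=e_a.$$
Indeed, the first $d-2$ coordinates of $G^{-1}\mathbf 1$ are then $G_0^{-1}e_b$.

Write $G_r$ for the rows of $G$. Let $\mathcal C$ consist of the cell $(1,\mathbf 0)$ and, for each $i<k$, the cells $(i,iG_1),\dots,(i,iG_{d-1})$ and $(i+1,iz)$. On these cells, an additive function takes the values
$$t_1,\qquad t_i+(G\theta^{(i)})_r,\qquad t_{i+1}+z^\top\theta^{(i)}.$$
Solving in turn for $t_1,\theta^{(1)},t_2,\theta^{(2)},\dots$ shows that every function on $\mathcal C$ has exactly one additive extension. For the cell $x^*=(k,\mathbf 0)\notin\mathcal C$, there are thus numbers $\mu_x$ with
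$$g(x^*)=\sum_{x\in\mathcal C}\mu_xg(x)\qquad\text{for every additive }g.$$
The extension of the indicator of $(1,\mathbf 0)$ satisfies $t_{i+1}=t_i\,z^\top G^{-1}\mathbf 1$. It has absolute value $\rho^{k-1}$ at $x^*$, so $\Gamma:=\sum_x|\mu_x|\ge\rho^{k-1}$.

**Lower bound.** Let $Y=f(X)$, where $f=\operatorname{sign}\mu$ on $\mathcal C$ and $f=0$ elsewhere. Put
$$P_0(x)=|\mu_x|/\Gamma,\qquad P_1=(1-\epsilon)P_0+\epsilon\,\delta_{x^*},\qquad\epsilon=1/(1+\Gamma^2).$$
Since $P_0$ is supported in $\mathcal C$, we have $\mathrm{Int}_d(P_0)=0$. For any additive $g$, the residual $e=f-g$ satisfies $\sum_x\mu_xe(x)-e(x^*)=\Gamma$. By the Cauchy–Schwarz inequality,
$$\Gamma^2\le E_{P_1}(e^2)\Big(\frac{\Gamma^2}{1-\epsilon}+\frac1\epsilon\Big)=2(1+\Gamma^2)\,E_{P_1}(e^2).$$
Thus $\mathrm{Int}_d(P_1)\ge1/4$. If $n\le\Gamma^2/2$, then $\mathrm{TV}(P_0^n,P_1^n)\le n\epsilon\le1/2$, and (4) gives $\mathcal E_n(\mathrm{Int}_d)\ge1/16$. Hence
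$$n^*>\tfrac12\rho^{2(k-1)}. \tag{11}$$
We have $\rho\ge2$ for all $d\ge3$, and $\log\rho=(\frac12+o(1))\,d\log d$ as $d\to\infty$. All claims now follow from (10) and (11). ∎
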